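\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,bm}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\gew}{\overset{w}{\geq}_{\PP}}
\newcommand{\ges}{\geq_{w,\PP}}
\newcommand{\bl}{\bm{\lambda}}

\title{Majorization comparisons of non-symmetric coherent systems with heterogeneous and dependent components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

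{\bf Abstract: }
Majorization is a standard tool for ranking systems with heterogeneous components, but it ignores the position of each component. We extend a distribution-free comparison theorem of Torrado, in the usual stochastic order, to coherent systems that need not be symmetric. Schur-concavity of the distortion function is relaxed to quasi-concavity along transfers between two coordinates, on any increasing scale on which the marginals are monotone and concave in their parameter. Weak majorization is generalized to an order built on a criticality preorder of the components, and the copula has to be symmetric in comparable components. We prove that the quasi-concavity holds for every structure, on an explicit scale, if the survival copula is Archimedean or has a positive, continuously differentiable density on the closed unit cube. For independent exponential components, our order is necessary and sufficient for ranking at once all the structures that respect a given preorder, irrelevant components being allowed.

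\bigskip

{\bf Keywords:} coherent systems, copulas, distortion functions, usual stochastic order, majorization, criticality, supermodular functions.

\section{Introduction}

Whether a system gains or loses from heterogeneity among its components is an old question in reliability theory. \cite{PP71} answered it for $k$-out-of-$n$ systems with independent components and proportional hazards: spreading out the hazard parameters, in the sense of majorization, makes the lifetime stochastically larger. See \cite{MOA11} for the theory of majorization.

Many extensions to dependent components rely on Archimedean copulas. Extreme order statistics and their neighbours are treated in \cite{LF15} and \cite{FLL16}. Recently, \cite{AHO26} compared parallel, series and $(n-k)$-out-of-$n$ systems under transformation models. \cite{T21} allowed any copula and a general family of marginals $F(t,\lambda)$. The main theorem of that paper (Theorem 2.1; we use the numbering of the arXiv version) turns weak majorization of the parameters into the usual stochastic order, provided that $F$ is monotone and concave in $\lambda$ and the distortion function of the system is Schur-concave.

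A Schur-concave function is symmetric, and the restriction is in fact stronger than that. For any copula with a positive density, only the parallel system has a Schur-concave distortion (Proposition \ref{prop_rigid}). Work on non-symmetric structures has mostly addressed other questions. \cite{BPT89} introduced the criticality relation to decide when two components should be interchanged, \cite{EPS86} used majorization to assemble parallel-series and series-parallel systems, and \cite{LYF16} compared weighted $k$-out-of-$n$ systems through their weights. One three-component structure is discussed, under order restrictions on the parameters, in Example 2.10 of \cite{T21}. We know of no majorization theorem for arbitrary structures with dependent components.

Here we prove such a theorem. To each preorder $\PP$ on the components we attach a weak majorization order, which is the classical one when all components are equivalent. Theorem \ref{th_main} shows that it ranks the lifetimes when $\PP$ agrees with criticality, the copula is symmetric in comparable components and, on some scale, the distortion is quasi-concave along transfers and the marginals are monotone and concave. This contains Theorems 2.1 and 2.8 of \cite{T21}. Unlike Schur-concavity, the new condition on the distortion holds for \emph{every} structure, on an explicit scale, if the survival copula has a positive $C^1$ density on $[0,1]^n$ (Theorem \ref{th_smooth}) or is Archimedean (Theorem \ref{th_arq}). We also prove three converses: one for the condition on the marginals, under strict Archimedean generators (Proposition \ref{prop_marg}), and two for independent exponential components, concerning the order on the parameters (Theorem \ref{th_exact}) and the condition on the structure (Proposition \ref{prop_struct}).

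Several ingredients come from earlier work. Quasi-convexity along transfers, and its use in locating optima at vertices, is due to \cite{HR96}. For total preorders our order is the ordered poverty gap criterion of \cite{B89}, which \cite{FG21} characterized by finite sequences of transfers and by cumulative lowest incomes. For general preorders such sequences need not exist (Example \ref{ex_cons}), so the usual two-coordinate argument is not available. We use instead generic matrices and submodular polyhedra \citep{E67,E70}, together with a rearrangement inequality (Lemma \ref{lem_rearr}) whose proof by compound matrices is in the spirit of algebraic shifting \citep{K02}.

Monotonicity is always meant in the weak sense. We write $[n]=\{1,\ldots,n\}$, with $n\geq2$, and $\bm x(A)=\sum_{i\in A}x_i$. Inequalities between vectors, and real functions applied to vectors, are understood coordinatewise.

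Section \ref{sec_main} contains the main theorem and the case of smooth copulas. Archimedean copulas are the subject of Section \ref{sec_arq}, and independent components that of Section \ref{sec_ind}. Section \ref{sec_end} discusses the limits of the results. The combinatorial lemmas are proved in the Appendix.

\section{General results}\label{sec_main}

A \emph{structure} is an increasing function $\varphi$ from the subsets of $[n]$ to $\{0,1\}$ with $\varphi(\emptyset)=0$ and $\varphi([n])=1$. The system works when the set $S$ of working components satisfies $\varphi(S)=1$. Irrelevant components are allowed. Let $C$ be the copula of the component lifetimes and let $\bm U$ have distribution function $C$. The survival copula $\widehat C$ is the distribution function of $\bm V=\bm 1-\bm U$. The \emph{distortion function} of the system $(\varphi,C)$ is the increasing function
\begin{equation}\label{eq_D}
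D(\bm u)=1-E\big[\varphi(\{i:U_i>u_i\})\big],\qquad \bm u\in[0,1]^n .
\end{equation}
Let $F(t,\lambda)$ be a family of lifetime distributions indexed by a real interval, and put $\bar F=1-F$. If the $i$th component has parameter $\lambda_i$, the system lifetime $T(\bl)$ has distribution function $D(F(t,\lambda_1),\ldots,F(t,\lambda_n))$. A distribution, or a random variable, is larger than another in the usual stochastic order $\geq_{ST}$ if its distribution function is pointwise smaller. For two families, $F\geq_{ST}G$ means $F(t,\lambda)\leq G(t,\lambda)$ for all $t$ and $\lambda$. The classical majorization orders are recalled in the Appendix.

We first record how much Schur-concavity excludes.

\begin{proposition}\label{prop_rigid}
If $D$ is symmetric, then $\varphi(S)$ depends only on $|S|$. If $D$ is Schur-concave and $\widehat C(1/n,\ldots,1/n)>0$, then the system is parallel.
\end{proposition}

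\begin{proof}
At the indicator vector of $[n]\setminus S$, the function $D$ equals $1-\varphi(S)$. This gives the first claim. If $D$ is Schur-concave and the system is not parallel, then $\varphi$ vanishes on singletons, so $D(1-1/n,\ldots,1-1/n)\geq D(1,\ldots,1,0)=1$. But the left-hand side is at most $1-\widehat C(1/n,\ldots,1/n)$.
\end{proof}

Let $\PP$ be a preorder (a reflexive and transitive relation) on $[n]$, written $j\succeq i$.

\begin{definition}
The preorder $\PP$ is \emph{compatible} with $(\varphi,C)$ if, whenever $j\succeq i$ and $j\neq i$,
\begin{itemize}
\item[(C1)] $\varphi(S\cup\{j\})\geq\varphi(S\cup\{i\})$ for every $S\subseteq[n]\setminus\{i,j\}$;
\item[(C2)] $C$ is unchanged when its $i$th and $j$th arguments are interchanged.
\end{itemize}
\end{definition}

Condition (C1) says that position $j$ is at least as critical as position $i$ in the sense of \cite{BPT89}. Condition (C2) is automatic for exchangeable copulas. For subsets of $[n]$, write $B\succeq A$ if there is a bijection $\sigma:A\to B$ with $\sigma(i)\succeq i$ for all $i\in A$. For total orders, this is the order of \cite{G68}.

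\begin{definition}\label{def_P}
We write $\bl\gew\bl^*$ if for every $A\subseteq[n]$ there is $B\succeq A$ with $\bl(B)\leq\bl^*(A)$. We write $\bl\ges\bl^*$ if $-\bl\gew-\bl^*$.
\end{definition}

Both relations are transitive. For the \emph{full} preorder, in which $j\succeq i$ for all $i,j$, they are weak supermajorization and weak submajorization. With $\bm e_1,\ldots,\bm e_n$ the unit vectors, we have $\bl\gew\bl^*$ whenever
\begin{equation}\label{eq_T}
\bl^*=\bl+\delta(\bm e_j-\bm e_i),\qquad j\succeq i,\qquad 0\leq\delta\leq\lambda_i-\lambda_j .
\end{equation}
Indeed, take $B=(A\setminus\{i\})\cup\{j\}$ if $A$ contains $i$ but not $j$, and $B=A$ otherwise.

Let $J$ be a real interval. A function on $J^n$ is \emph{quasi-concave along transfers} if it is quasi-concave on every segment parallel to some $\bm e_i-\bm e_j$, that is, if its minimum on each such segment is attained at an endpoint. Concavity, convexity and quasi-convexity along transfers are defined in the same way. For $h:J\to[0,1]$, put $D^h(\bm x)=D(h(x_1),\ldots,h(x_n))$.

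\begin{theorem}\label{th_main}
Let $F_{D_1}(t)=D_1(F(t,\lambda_1),\ldots,F(t,\lambda_n))$ and $F_{D_2}(t)=D_2(G(t,\lambda_1^*),\ldots,G(t,\lambda_n^*))$ be the distribution functions of two systems, and let $\PP$ be compatible with the first one. Suppose that $F(t,\lambda)=h(g(t,\lambda))$ for $t>0$, where $h:J\to[0,1]$ is increasing and $g$ takes values in $J$, and that $\bl\gew\bl^*$ $(\bl\ges\bl^*)$.
\begin{itemize}
\item[i)] If $D_1^h$ is quasi-concave along transfers, $g$ is increasing (decreasing) and concave in $\lambda$, $D_1\leq D_2$ and $F\geq_{ST}G$, then $F_{D_1}\geq_{ST}F_{D_2}$.
\item[ii)] If $D_1^h$ is quasi-convex along transfers, $g$ is decreasing (increasing) and convex in $\lambda$, $D_1\geq D_2$ and $F\leq_{ST}G$, then $F_{D_1}\leq_{ST}F_{D_2}$.
\end{itemize}
\end{theorem}

\begin{proof}
i) We first show that, for $\bm x,\bm y\in J^n$,
\begin{equation}\label{eq_key}
\bm x\gew\bm y\quad\Longrightarrow\quad D_1^h(\bm x)\leq D_1^h(\bm y).
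\end{equation}
We use the polytope $Q(\bm x)$ and the admissible rearrangements $\bm x^\rho$ defined in the Appendix. By Lemma \ref{lem_poly}, there is $\bm z\in Q(\bm x)\subseteq J^n$ with $\bm z\leq\bm y$, and $D_1^h(\bm z)\geq D_1^h(\bm x^\rho)$ for some admissible $\rho$. The permutation that sorts $\bm x$ also sorts $h(\bm x)$, so Lemma \ref{lem_rearr} applies to $h(\bm x)$. Therefore
\[
D_1^h(\bm y)\geq D_1^h(\bm z)\geq D_1^h(\bm x^\rho)=D_1\big(h(\bm x)^\rho\big)\geq D_1^h(\bm x),
\]
which is \eqref{eq_key}.

Now fix $t>0$. Lemma \ref{lem_conc} gives $g(t,\bl)\gew g(t,\bl^*)$; in the decreasing case, apply it to $-\bl$, $-\bl^*$ and $s\mapsto g(t,-s)$. By \eqref{eq_key} and the last two assumptions,
\[
F_{D_1}(t)\leq D_1(F(t,\bl^*))\leq D_2(F(t,\bl^*))\leq D_2(G(t,\bl^*))=F_{D_2}(t).
\]

ii) Let $(\varphi,C)$ be the first system. By \eqref{eq_D}, $\bar D_1(\bm v)=1-D_1(\bm 1-\bm v)$ is the distortion of the dual system, which has structure $S\mapsto1-\varphi([n]\setminus S)$ and copula $\widehat C$. Conditions (C1) and (C2) pass to the dual. The function $\tilde h(x)=1-h(-x)$ is increasing on $-J$, and $\bar D_1^{\tilde h}(\bm x)=1-D_1^h(-\bm x)$ is quasi-concave along transfers. Lemma \ref{lem_conc} gives $-g(t,\bl)\gew-g(t,\bl^*)$. Hence \eqref{eq_key}, for the dual system, yields $F_{D_1}(t)\geq D_1(F(t,\bl^*))$, and the right-hand side is at least $F_{D_2}(t)$.
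\end{proof}

\begin{remark}
Theorems 2.1 and 2.8 of \cite{T21} are the special cases in which $h(x)=x$ and $\PP$ is full. Indeed, let $D_1$ be Schur-concave. On a line parallel to $\bm e_i-\bm e_j$ it decreases with $|u_i-u_j|$, so it is quasi-concave along transfers. Moreover, $D_1$ and $\varphi$ are symmetric by Proposition \ref{prop_rigid}. Averaging $C$ over all permutations of its arguments thus leaves $D_1$ unchanged, and it makes the full preorder compatible. The Schur-convex case is the same.
\end{remark}

The next result shows that, for a smooth copula, the condition on the distortion puts no restriction on the structure.

\begin{theorem}\label{th_smooth}
Let $\widehat C$ have a density $c$ that is positive and continuously differentiable on $[0,1]^n$. Choose $a,b\geq0$ such that
\begin{equation}\label{eq_el}
-a\leq v_i\,\frac{\partial\log c(\bm v)}{\partial v_i}\leq b\qquad\text{for all }\bm v\text{ and }i,
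\end{equation}
and put $\kappa=a+b$ and $\psi(x)=(1+\kappa x)^{-1/\kappa}$, or $\psi(x)=e^{-x}$ if $\kappa=0$. Then, for every structure, $D^{1-\psi}$ is concave along transfers on $[0,\infty)^n$.

Consequently, if $\PP$ is compatible with the system, $\bar F>0$, and $\psi^{-1}(\bar F(t,\lambda))$ is increasing (decreasing) and concave in $\lambda$, then $\bl\gew\bl^*$ $(\bl\ges\bl^*)$ implies $T(\bl)\geq_{ST}T(\bl^*)$.
\end{theorem}

\begin{proof}
At the point $\bm x$, component $l$ works when $V_l<\psi(x_l)$. Fix $i\neq j$ and the other coordinates of $\bm x$. For $S\subseteq[n]\setminus\{i,j\}$, let $E_S$ be the event that $S$ is the set of working components other than $i$ and $j$. Since $\varphi$ is increasing, on $E_S$ the system follows one of six rules:
\begin{equation}\label{eq_six}
\text{it never works, always works, or needs $i$, needs $j$, needs both, needs at least one.}
\end{equation}
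Let $r(v,w)$ be the probability that $E_S$ occurs and the system works, as a function of $v=\psi(x_i)$ and $w=\psi(x_j)$. The sum of these probabilities over $S$ is $1-D^{1-\psi}(\bm x)$. So it suffices to show that $s\mapsto r(\psi(x_i+s),\psi(x_j-s))$ is convex.

Let $q(v_i,v_j)$ be the integral of $c$ over the box, in the other coordinates, that defines $E_S$. Subscripts will denote partial derivatives. By \eqref{eq_el}, both $vq_1(v,w)$ and $wq_2(v,w)$ lie between $-aq(v,w)$ and $bq(v,w)$. In each of the six cases, $r_1=\int_I q(v,y)\,dy$, where $I$ is one of $\emptyset$, $[0,1]$, $[0,w]$, $[w,1]$. A similar formula holds for $r_2$. Hence
\[
r_1,r_2\geq0,\qquad vr_{11}\geq-ar_1,\qquad wr_{22}\geq-ar_2 .
\]
Put $m=\max(r_{12},0)$. Then $m=0$ unless both components are needed, in which case $m=q(v,w)$ and $I=[0,w]$. As $y^{-b}q(v,y)$ decreases in $y$, we have $\int_0^wq(v,y)\,dy\geq wq(v,w)/(1+b)$. The same argument applies to $r_2$, so in all cases
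\[
(1+b)r_1\geq wm,\qquad(1+b)r_2\geq vm .
\]
Finally, $\psi''=(1+\kappa)(\psi')^2/\psi$. With $\xi=|\psi'(x_i)|$ and $\eta=|\psi'(x_j)|$, the second derivative at $s=0$ is
\begin{align*}
&r_{11}\xi^2+r_{22}\eta^2-2r_{12}\xi\eta+(1+\kappa)\Big(\frac{r_1\xi^2}{v}+\frac{r_2\eta^2}{w}\Big)\\
&\qquad\geq(1+b)\Big(\frac{r_1\xi^2}{v}+\frac{r_2\eta^2}{w}\Big)-2m\xi\eta
\geq m\Big(\frac wv\,\xi^2+\frac vw\,\eta^2-2\xi\eta\Big)\geq0 .
\end{align*}
Since $\bm x$ was arbitrary, the concavity follows. The last assertion is Theorem \ref{th_main}(i) with $h=1-\psi$ and $g=\psi^{-1}(\bar F)$.
\end{proof}

Constants as in \eqref{eq_el} always exist, by compactness. For $\kappa>0$, the condition on the marginals is just that $\bar F^{-\kappa}$ be monotone and concave in $\lambda$. Let us apply this to a classical non-symmetric system.

\begin{example}\label{ex_bridge}
The bridge has minimal path sets $\{1,4\}$, $\{2,5\}$, $\{1,3,5\}$ and $\{2,3,4\}$. It satisfies (C1) for the preorder generated by $j\succeq3$, $j=1,2,4,5$. Take the Farlie-Gumbel-Morgenstern survival copula with density $c(\bm v)=1+\theta\prod_l(1-2v_l)$, where $0<|\theta|<1$. With $z=\theta\prod_{l\neq i}(1-2v_l)$, the quantity in \eqref{eq_el} is $-2zv_i/(1+z-2zv_i)$, which lies between $0$ and $-2z/(1-z)$. We may therefore take
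\[
a=\frac{2|\theta|}{1-|\theta|},\qquad b=\frac{2|\theta|}{1+|\theta|},\qquad\kappa=\frac{4|\theta|}{1-\theta^2}.
\]
For a baseline distribution $H$ with $\bar H>0$, let
\begin{equation}\label{eq_odds}
\bar F(t,\lambda)=\big(1+\lambda H(t)/\bar H(t)\big)^{-\beta},\qquad\lambda,\beta>0,
\end{equation}
which is the proportional odds model when $\beta=1$. Then $\bar F^{-\kappa}$ is increasing and concave in $\lambda$ if $\beta\kappa\leq1$. Four transfers \eqref{eq_T} lead from $(1,1,6,1,1)$ to $(2,2,2,2,2)$. Hence $T(1,1,6,1,1)\geq_{ST}T(2,2,2,2,2)$ whenever $\beta\kappa\leq1$.
\end{example}

In the next example, the comparison cannot be reached by transfers.

\begin{example}\label{ex_cons}
The linear consecutive $2$-out-of-$5$:F system fails when two adjacent components have failed. It satisfies (C1) for the preorder generated by $2\succeq1$, $3\succeq1$, $3\succeq5$ and $4\succeq5$. Let
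\[
\bl=(5,3,2,1,4),\qquad\bl^*=(2,4,5,3,1).
\]
Listed by increasing value, the positions are $4,3,2,5,1$ in $\bl$ and $5,1,4,2,3$ in $\bl^*$. We have
\[
\{4\}\succeq\{5\},\quad\{3,4\}\succeq\{1,5\},\quad\{2,3,4\}\succeq\{1,4,5\},\quad\{2,3,4,5\}\succeq\{1,2,4,5\},
\]
so $\bl^*$ is an admissible rearrangement of $\bl$, and $\bl\gew\bl^*$ by Lemma \ref{lem_poly}(a). Here Lemma \ref{lem_rearr} alone gives $T(\bl)\geq_{ST}T(\bl^*)$, for every exchangeable copula and every $F$ increasing in $\lambda$.

Suppose that a sequence of nontrivial transfers \eqref{eq_T} led from $\bl$ to $\bl^*$. Such a transfer strictly lowers the sum of squares unless it is an interchange, so all steps would be interchanges. The first step would give a vector $\bm\nu\gew\bl^*$ among
\[
(3,5,2,1,4),\quad(2,3,5,1,4),\quad(5,3,4,1,2),\quad(5,3,2,4,1).
\]
These violate Definition \ref{def_P} at $A=\{2\}$, $\{1,4,5\}$, $\{1,5\}$ and $\{4\}$, respectively.
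\end{example}

\section{Archimedean copulas for arbitrary structures}\label{sec_arq}

An Archimedean copula is a copula of the form $C_\psi(\bm u)=\psi(\phi(u_1)+\cdots+\phi(u_n))$. The generator $\psi:[0,\infty)\to[0,1]$ is continuous, has $\psi(0)=1$, tends to $0$ and is strictly decreasing while it is positive, and $\phi$ is its pseudo-inverse. The generator is \emph{strict} if it is always positive. These copulas are exchangeable, so compatibility reduces to (C1). We need no assumption on $\psi$ beyond the fact that $C_\psi$ is a copula in dimension $n$.

\begin{theorem}\label{th_arq}
If $\widehat C=C_\psi$, then $D^{1-\psi}$ is concave along transfers on $[0,\infty)^n$ for every structure. Moreover, let $\varphi$ satisfy (C1) and let $\bl\gew\bl^*$ $(\bl\ges\bl^*)$.
\begin{itemize}
\item[i)] If $\widehat C=C_\psi$, $\bar F>0$, and $\phi(\bar F(t,\lambda))$ is increasing (decreasing) and concave in $\lambda$, then $T(\bl)\geq_{ST}T(\bl^*)$.
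\item[ii)] If $C=C_\psi$, $F>0$ for $t>0$, and $\phi(F(t,\lambda))$ is increasing (decreasing) and concave in $\lambda$, then $T(\bl)\leq_{ST}T(\bl^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\widehat C=C_\psi$. At the point $\bm x$, all components of a set $A$ work with probability $\psi(\bm x(A))$. This includes non-strict generators, as both quantities vanish when $\psi(x_l)=0$ for some $l\in A$. Fix $i,j$ and define $E_S$ as in the proof of Theorem \ref{th_smooth}. By inclusion-exclusion,
\[
\Pr\big(E_S,\ V_i<\psi(y),\ V_j<\psi(y')\big)=\psi_S(y+y'),\qquad
\psi_S(y)=\sum_{K}(-1)^{|K|}\psi\big(y+\bm x(S\cup K)\big),
\]
where $K$ runs over the subsets of $[n]\setminus(S\cup\{i,j\})$. For $y,\delta\geq0$,
\[
\psi_S(y)-2\psi_S(y+\delta)+\psi_S(y+2\delta)=\Pr\big(E_S,\ \psi(y+\delta)\leq V_i<\psi(y),\ V_j\geq\psi(\delta)\big)\geq0 .
\]
Being continuous, $\psi_S$ is convex. In the six cases \eqref{eq_six}, the probability that $E_S$ occurs and the system works is
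\[
0,\quad\psi_S(0),\quad\psi_S(x_i),\quad\psi_S(x_j),\quad\psi_S(x_i+x_j),\quad\psi_S(x_i)+\psi_S(x_j)-\psi_S(x_i+x_j).
\]
Each is convex when $x_i+x_j$ is held fixed. Summing over $S$ proves the first claim, and (i) follows from Theorem \ref{th_main}(i) with $h=1-\psi$ and $g=\phi(\bar F)$.

If $C=C_\psi$, the first claim, applied to the dual system, shows that $D(\psi(\bm x))$ is convex along transfers. Then (ii) follows from Theorem \ref{th_main}(ii) with $h(x)=\psi(-x)$ on $(-\infty,0]$ and $g=-\phi(F)$.
\end{proof}

For the full preorder, part (i) for series systems and part (ii) for parallel systems appear in Remarks 3.13 and 3.6 of \cite{T21}. The series system already shows that the condition on the marginals cannot be weakened.

\begin{proposition}\label{prop_marg}
Let $\widehat C=C_\psi$ with $\psi$ strict, let $\bar F>0$, and suppose that $j\succeq i$ for some $j\neq i$. If $\bl\gew\bl^*$ implies $T(\bl)\geq_{ST}T(\bl^*)$ for all structures satisfying (C1), then $\phi(\bar F(t,\lambda))$ is increasing and concave in $\lambda$.
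\end{proposition}

\begin{proof}
Fix $t$ and put $g(\lambda)=\phi(\bar F(t,\lambda))$. The series structure satisfies (C1) and has reliability $\psi(\sum_lg(\lambda_l))$. So $\bl\gew\bl^*$ implies $\sum_lg(\lambda_l)\leq\sum_lg(\lambda_l^*)$. Raising one coordinate shows that $g$ is increasing. Taking $\delta=(\lambda_i-\lambda_j)/2$ in \eqref{eq_T} shows that it is midpoint concave. Being monotone, it is concave.
\end{proof}

Classical weak supermajorization also gives conclusions for non-symmetric systems, if the components are suitably placed. For a permutation $\pi$, write $\bl_\pi=(\lambda_{\pi(1)},\ldots,\lambda_{\pi(n)})$.

\begin{corollary}\label{cor_class}
Let $\widehat C=C_\psi$, let $\bar F>0$, let $\phi(\bar F(t,\lambda))$ be increasing and concave in $\lambda$, and let $\bl\overset{w}{\geq}\bl^*$.
\begin{itemize}
\item[i)] If (C1) holds for the total order $1\succeq2\succeq\cdots\succeq n$, and $\lambda_1\leq\cdots\leq\lambda_n$, then $T(\bl)\geq_{ST}T(\bl^*)$.
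\item[ii)] There is a probability distribution $(p_\pi)$ on the permutations, depending only on $\bl$ and $\bl^*$, such that for every structure and every $t>0$,
\[
\sum_\pi p_\pi\Pr\big(T(\bl_\pi)>t\big)\geq\Pr\big(T(\bl^*)>t\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
i) The choice $B=\{1,\ldots,|A|\}$ shows that $\bl\gew\bl^*$, and Theorem \ref{th_arq} applies.

ii) Put $g=\phi(\bar F(t,\cdot))$ and $\Psi(\bm\nu)=\Pr(T(\bm\nu)\leq t)=D^{1-\psi}(g(\bm\nu))$. A $T$-transform of $\bm\nu$ is a vector $\alpha\bm\nu+(1-\alpha)\bm\nu'$, where $\alpha\in[0,1]$ and $\bm\nu'$ is $\bm\nu$ with two coordinates $i,j$ interchanged. Since $g(\bm\nu)-g(\bm\nu')$ is a multiple of $\bm e_i-\bm e_j$, the concavity of $g$ and Theorem \ref{th_arq} give
\begin{equation}\label{eq_mix}
\Psi\big(\alpha\bm\nu+(1-\alpha)\bm\nu'\big)\geq D^{1-\psi}\big(\alpha g(\bm\nu)+(1-\alpha)g(\bm\nu')\big)\geq\alpha\Psi(\bm\nu)+(1-\alpha)\Psi(\bm\nu').
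\end{equation}
By Lemma \ref{lem_poly}(b) for the full preorder, some $\bm z\leq\bl^*$ is majorized by $\bl$. Hence there is a chain $\bl=\bm\nu^0,\ldots,\bm\nu^m=\bm z$ of $T$-transforms \citep[Lemma 2.B.1]{MOA11}. Every rearrangement of $\bm\nu^{l+1}$ is a $T$-transform of a rearrangement of $\bm\nu^l$. Applying \eqref{eq_mix} for $l=m-1,\ldots,0$, we get $\Psi(\bl^*)\geq\Psi(\bm z)\geq\sum_\pi p_\pi\Psi(\bl_\pi)$, with weights that depend only on the chain.
\end{proof}

The same proof works for exchangeable copulas as in Theorem \ref{th_smooth}, with the function $\psi$ defined there.

\begin{example}
A weighted $k$-out-of-$n$ system works when the weights $w_1\geq\cdots\geq w_n>0$ of its working components add up to at least $k$. It satisfies the structural condition of Corollary \ref{cor_class}(i). For the Clayton survival copula, $\phi(u)=(u^{-\theta}-1)/\theta$ with $\theta>0$, and the family \eqref{eq_odds} meets the condition on the marginals when $\beta\theta\leq1$. The proportional hazards family $\bar F=\bar H^\lambda$, with $\bar H>0$, meets it for every strict log-concave generator, since $x\mapsto\phi(e^{-x})$ is then the inverse of the increasing convex function $-\log\psi$.
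\end{example}

\section{Independent case for arbitrary structures}\label{sec_ind}

Independence corresponds to $\psi(x)=e^{-x}$. In this case we can show that the order $\gew$ is exactly the right one.

\begin{theorem}\label{th_exact}
Let $\PP$ be a preorder on $[n]$, let $\bl,\bl^*\in(0,\infty)^n$, and let the components be independent. The following are equivalent.
\begin{itemize}
\item[a)] $\bl\gew\bl^*$.
\item[b)] $T(\bl)\geq_{ST}T(\bl^*)$ for every structure satisfying (C1) and every family with $\bar F(t,\lambda)$ positive, decreasing and log-convex in $\lambda>0$.
\item[c)] $T(\bl)\geq_{ST}T(\bl^*)$ for every structure satisfying (C1), when $\bar F(t,\lambda)=e^{-\lambda t}$.
\item[d)] $\sum_i(c_i-\lambda_i)_+\geq\sum_i(c_i-\lambda_i^*)_+$ for every $\bm c\in\mathbb R^n$ such that $c_j\geq c_i$ whenever $j\succeq i$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f(A)=\min\{\bl(B):B\succeq A\}$, so that (a) says $f(A)\leq\bl^*(A)$ for all nonempty $A$. Theorem \ref{th_arq}(i) shows that (a) implies (b), and (c) is a case of (b).

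Assume (c) and fix $A\neq\emptyset$. Let $\varphi(S)=1$ exactly when $S$ contains some $B\succeq A$. This structure satisfies (C1), by transitivity. For all $t>0$,
\[
e^{-t\bl^*(A)}\leq\Pr\big(T(\bl^*)>t\big)\leq\Pr\big(T(\bl)>t\big)\leq2^ne^{-tf(A)} .
\]
Letting $t\to\infty$ gives (a).

Assume (a), and let $\bm c$ be as in (d). For $A=\{i:c_i>\lambda_i^*\}$, choose $B\succeq A$ with $\bl(B)\leq\bl^*(A)$. Then
\[
\sum_i(c_i-\lambda_i^*)_+=\bm c(A)-\bl^*(A)\leq\bm c(B)-\bl(B)\leq\sum_i(c_i-\lambda_i)_+ .
\]

Finally, assume (d) and fix $A\neq\emptyset$. The number $f(A)$ is the value of an assignment problem. By linear programming duality, $f(A)=\sum_{i\in A}y_i-\sum_{j=1}^nz_j$ for some $y_i\in\mathbb R$ and $z_j\geq0$ with $y_i\leq\lambda_j+z_j$ whenever $i\in A$ and $j\succeq i$. Put $c_i=\min\{\lambda_j+z_j:j\succeq i\}$ for $i\in[n]$. This vector is as in (d). It also satisfies $c_i\geq y_i$ on $A$ and $(c_j-\lambda_j)_+\leq z_j$ for all $j$. Hence
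\[
f(A)\leq\bm c(A)-\sum_j(c_j-\lambda_j)_+\leq\bm c(A)-\sum_j(c_j-\lambda_j^*)_+\leq\bl^*(A),
\]
which is (a).
\end{proof}

For the full preorder, the structures satisfying (C1) are the $k$-out-of-$n$ systems, and the passage from (a) to (c) is the inequality of \cite{PP71}. For a total preorder, (d) is the criterion of \cite{B89}; compare also \cite{FG21}. Next we show that the class of structures cannot be enlarged.

\begin{proposition}\label{prop_struct}
Fix a structure, and take independent exponential components with hazard rates $\lambda_i$. If $\bl\gew\bl^*$ always implies $T(\bl)\geq_{ST}T(\bl^*)$, then the structure satisfies (C1).
\end{proposition}

\begin{proof}
Let $j\succeq i$ with $j\neq i$, let $S\subseteq[n]\setminus\{i,j\}$ and let $0<\varepsilon<1$. Let $\bl$ equal $\varepsilon$ on $S\cup\{j\}$ and $1/\varepsilon$ elsewhere, and obtain $\bl^*$ by interchanging coordinates $i$ and $j$. Then $\bl\gew\bl^*$ by \eqref{eq_T}. As $\varepsilon\to0$, the two reliabilities at $t=1$ tend to $\varphi(S\cup\{j\})$ and $\varphi(S\cup\{i\})$.
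\end{proof}

\begin{example}
Classical majorization does not suffice for the bridge of Example \ref{ex_bridge}. Its cut sets of size two are $\{1,2\}$ and $\{4,5\}$. With independent exponential components, $\Pr(T(\bl)\leq t)\sim(\lambda_1\lambda_2+\lambda_4\lambda_5)t^2$ as $t\to0$. The vector $(3,3,2,1,1)$ majorizes $(2,2,2,2,2)$, but the respective coefficients are $10$ and $8$. So the first system is not stochastically larger.
\end{example}

\section{Concluding remarks}\label{sec_end}

Symmetry of the system is not needed for majorization comparisons, once the order on the parameters is adapted to criticality. For Archimedean survival copulas, and for those with a positive $C^1$ density on $[0,1]^n$, a single condition on the marginals serves for all structures.

The results have three limits. First, if no two components are comparable, then $\gew$ is just the coordinatewise order, although Corollary \ref{cor_class}(ii) still applies. Second, Theorem \ref{th_exact} is exact for the class of all structures satisfying (C1), and an individual system may admit further comparisons. Third, Theorems \ref{th_smooth} and \ref{th_arq} do not cover every copula. Some restriction is unavoidable: for two comonotone components in series, $D(u_1,u_2)=\max(u_1,u_2)$, and averaging two distinct parameters strictly improves the system whenever $F$ is strictly increasing in $\lambda$. We do not know which copulas admit a scale that works for all structures, or whether the constant $\kappa$ in Theorem \ref{th_smooth} can be lowered.

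\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

Weak supermajorization, $\bm x\overset{w}{\geq}\bm y$, means that for each $k$ the sum of the $k$ smallest coordinates of $\bm x$ is at most the corresponding sum for $\bm y$. If the total sums are also equal, $\bm x$ majorizes $\bm y$. Weak submajorization, $\bm x\geq_w\bm y$, means $-\bm x\overset{w}{\geq}-\bm y$. A function $\Phi$ is Schur-concave (Schur-convex) if $\Phi(\bm x)\leq(\geq)\,\Phi(\bm y)$ whenever $\bm x$ majorizes $\bm y$.

We now prove the lemmas used in Theorem \ref{th_main}.

\begin{lemma}\label{lem_sets}
Let $\succeq$ be a preorder on $[n]$ and let $\chi$ be a real function on the subsets of $[n]$. Suppose that $\chi(S\cup\{j\})\geq\chi(S\cup\{i\})$ whenever $j\succeq i$ and $i,j\notin S$. Then $B\succeq A$ implies $\chi(B)\geq\chi(A)$.
\end{lemma}

\begin{proof}
Let $\sigma:A\to B$ be a bijection with $\sigma(i)\succeq i$. Starting from $i\in A\setminus B$, iterate $\sigma$ as long as the current element lies in $A$. Since $\sigma$ is injective and $i$ is not in its range, no element is repeated, and different starting points give disjoint sequences. The last elements define a bijection $\tau:A\setminus B\to B\setminus A$ with $\tau(i)\succeq i$. Replacing each $i$ by $\tau(i)$, one at a time, turns $A$ into $B$ and never lowers $\chi$.
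\end{proof}

Let $M$ be a real $n\times n$ matrix with $M_{ij}=0$ unless $j\succeq i$, whose other entries are algebraically independent over $\mathbb Q$. Write $M[A,B]$ for the submatrix with rows $A$ and columns $B$. No cancellation can occur in the expansion of a minor, so for $|A|=|B|$,
\begin{equation}\label{eq_M}
\det M[A,B]\neq0\quad\Longleftrightarrow\quad B\succeq A .
\end{equation}
In particular, $M$ is invertible.

Given $\bm x\in\mathbb R^n$, fix a permutation $\pi$ that sorts it, so that $x_{\pi(1)}\leq\cdots\leq x_{\pi(n)}$. A permutation $\rho$ is \emph{admissible} if $\pi([k])\succeq\rho([k])$ for all $k$. The corresponding \emph{admissible rearrangement} $\bm x^\rho$ is given by $x^\rho_{\rho(k)}=x_{\pi(k)}$. Put
\[
f(A)=\min_{B\succeq A}\bm x(B),\qquad
Q(\bm x)=\big\{\bm z\in\mathbb R^n:\ \bm z(A)\geq f(A)\text{ for all }A,\ \ \bm z([n])=\bm x([n])\big\}.
\]
Thus $\bm x\gew\bm y$ means that $\bm y(A)\geq f(A)$ for all $A$. The argument with tight sets in the next proof is the standard one for submodular polyhedra \citep{E70}, and the use of quasi-concavity follows \cite{HR96}.

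\begin{lemma}\label{lem_poly}
With the above notation:
\begin{itemize}
\item[a)] $Q(\bm x)\subseteq[x_{\pi(1)},x_{\pi(n)}]^n$, and $\bm x^\rho\in Q(\bm x)$ for every admissible $\rho$.
\item[b)] If $\bm x\gew\bm y$, then there is $\bm z\in Q(\bm x)$ with $\bm z\leq\bm y$.
\item[c)] Every $\bm z\in Q(\bm x)$ is a convex combination of admissible rearrangements of $\bm x$. If $\Phi$ is quasi-concave along transfers on $[x_{\pi(1)},x_{\pi(n)}]^n$, then $\Phi(\bm z)\geq\Phi(\bm x^\rho)$ for some admissible $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta_k=x_{\pi(k+1)}-x_{\pi(k)}\geq0$, and let $r_k(A)$ be the rank of $M[A,\pi([k])]$. For every set $B$,
\[
\bm x(B)=|B|\,x_{\pi(n)}-\sum_{k<n}\delta_k\,|B\cap\pi([k])| .
\]
By \eqref{eq_M}, the sets $B\succeq A$ index the column bases of $M[A,[n]]$, a matrix of rank $|A|$. They satisfy $|B\cap\pi([k])|\leq r_k(A)$. Equality holds for all $k$ if we scan the columns in the order $\pi(1),\ldots,\pi(n)$ and keep those outside the span of the earlier ones. Hence
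\begin{equation}\label{eq_f}
f(A)=|A|\,x_{\pi(n)}-\sum_{k<n}\delta_k\,r_k(A).
\end{equation}
The rank of a set of rows is submodular, so $f(A\cup A')+f(A\cap A')\geq f(A)+f(A')$. For a vector $\bm z$ with $\bm z(A)\geq f(A)$ for all $A$, call $A$ \emph{tight} if equality holds. The last inequality shows that unions and intersections of tight sets are tight.

a) For $\bm z\in Q(\bm x)$, we have $z_i\geq f(\{i\})\geq x_{\pi(1)}$ and $z_i\leq\bm x([n])-f([n]\setminus\{i\})\leq x_{\pi(n)}$. If $\rho$ is admissible, the rows of $M[\rho([k]),\pi([k])]$ are independent, so $|A\cap\rho([k])|\leq r_k(A)$. Therefore
\[
\bm x^\rho(A)=|A|\,x_{\pi(n)}-\sum_{k<n}\delta_k\,|A\cap\rho([k])|\geq f(A).
\]

b) Lower the coordinates of $\bm y$ one after another, each as far as the constraints $\bm z(A)\geq f(A)$ allow. At the end every index lies in a tight set. So $[n]$ is tight, and the resulting vector lies in $Q(\bm x)$.

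c) We use induction on the number of sets that are not tight for $\bm z$. Say that a set separates $i$ and $j$ if it contains exactly one of them.

Suppose that no tight set separates some pair $i\neq j$. Then the line through $\bm z$ with direction $\bm e_i-\bm e_j$ meets the compact set $Q(\bm x)$ in a segment having $\bm z$ as an interior point. The tight sets of $\bm z$ stay tight on this segment, and each endpoint has at least one more. Both claims hold at the endpoints by induction, and so they hold at $\bm z$.

Suppose now that every pair is separated by a tight set, and take a maximal chain of tight sets $\emptyset=A_0\subset\cdots\subset A_m=[n]$. If a tight set $E$ separated two elements of $A_l\setminus A_{l-1}$, we could insert $A_{l-1}\cup(E\cap A_l)$ in the chain. So $m=n$ and $A_l=\{a_1,\ldots,a_l\}$ for an enumeration of $[n]$. Put
\[
I_k=\{a_l:\ r_k(A_l)>r_k(A_{l-1})\}.
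\]
This set indexes a row basis of $M[[n],\pi([k])]$. Thus $|I_k|=k$, and $\pi([k])\succeq I_k$ by \eqref{eq_M}. A row outside the span of the earlier rows remains so when a column is added, so $I_k\subset I_{k+1}$. Hence $I_k=\rho([k])$ for all $k$, with $\rho$ admissible. By \eqref{eq_f},
\[
z_{a_l}=f(A_l)-f(A_{l-1})=x_{\pi(n)}-\sum_{k<n}\delta_k\,\mathbf 1\{a_l\in\rho([k])\}=x^\rho_{a_l}.
\]
Thus $\bm z=\bm x^\rho$, and both claims hold.
\end{proof}

\begin{lemma}\label{lem_conc}
If $\bm x\gew\bm y$ and $g$ is increasing and concave on an interval containing the coordinates of both vectors, then $g(\bm x)\gew g(\bm y)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_poly}, $\bm y\geq\sum_\rho\alpha_\rho\bm x^\rho$ for some convex combination of admissible rearrangements. Hence $g(\bm y)\geq\sum_\rho\alpha_\rho\,g(\bm x^\rho)$. Since $\pi$ also sorts $g(\bm x)$, each $g(\bm x^\rho)=g(\bm x)^\rho$ lies in the convex set $Q(g(\bm x))$. So $g(\bm y)$ dominates a point of $Q(g(\bm x))$, which proves the claim.
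\end{proof}

The last lemma needs no concavity. For a single interchange of independent components, it is the principle used by \cite{BPT89}. Example \ref{ex_cons} shows that it cannot be reduced to that case.

\begin{lemma}\label{lem_rearr}
Let $\PP$ be compatible with $(\varphi,C)$, let $\pi$ sort $\bm u\in[0,1]^n$, and let $\rho$ be admissible. Then $D(\bm u)\leq D(\bm u^\rho)$.
\end{lemma}

\begin{proof}
Call \emph{blocks} the connected components of the graph that joins comparable indices. By (C2), the law of $\bm U$ is invariant under every permutation that preserves the blocks. If $B\succeq A$, then $A$ and $B$ have equally many elements in each block. Admissibility thus forces $\pi(k)$ and $\rho(k)$ to lie in the same block for each $k$. It follows that the random sets
\[
W=\{k:U_{\pi(k)}>u_{\pi(k)}\}\qquad\text{and}\qquad\{k:U_{\rho(k)}>u_{\pi(k)}\}
\]
have the same law. With $\mu(S)=\Pr(W=S)$, we obtain
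\begin{equation}\label{eq_mu}
1-D(\bm u)=\sum_S\mu(S)\,\varphi(\pi(S)),\qquad1-D(\bm u^\rho)=\sum_S\mu(S)\,\varphi(\rho(S)).
\end{equation}

Write $k\sim l$ if $\pi(k)$ and $\pi(l)$ lie in the same block. Write $S\trianglelefteq S'$ if there is a bijection $\tau:S'\to S$ with $\tau(k)\leq k$ and $\tau(k)\sim k$ for all $k\in S'$. Let $k<l$, $k\sim l$ and $k,l\notin E$. On the event $W=E\cup\{l\}$, we have $U_{\pi(k)}\leq u_{\pi(k)}\leq u_{\pi(l)}<U_{\pi(l)}$. Interchanging these two coordinates of $\bm U$ therefore gives $W=E\cup\{k\}$. Hence $\mu(E\cup\{k\})\geq\mu(E\cup\{l\})$. By Lemma \ref{lem_sets}, applied to the partial order in which $k$ dominates $l$ when $k\leq l$ and $k\sim l$,
\begin{equation}\label{eq_mon}
S\trianglelefteq S'\quad\Longrightarrow\quad\mu(S)\geq\mu(S').
\end{equation}

Fix $m\in[n]$ and $s\geq0$, and let $\mathcal S=\{S:|S|=m,\ \mu(S)>s\}$. We shall prove that
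\begin{equation}\label{eq_count}
\sum_{S\in\mathcal S}\varphi(\pi(S))\geq\sum_{S\in\mathcal S}\varphi(\rho(S)).
\end{equation}
Integrating over $s\in[0,1]$ and summing over $m$ then gives the lemma, by \eqref{eq_mu}. We may assume that $\mathcal S$ is nonempty.

Let $N_{kl}=M_{\rho(k),\pi(l)}$. This entry vanishes unless $k\sim l$. By admissibility and \eqref{eq_M}, all leading principal minors of $N$ are nonzero. Gaussian elimination without row exchanges gives $N=LR$, with $L$ lower triangular, $R$ upper triangular and both invertible. The elimination only combines rows in the same class of $\sim$, so $L_{kl}$ and $R_{kl}$ also vanish unless $k\sim l$. Expanding the minors, we see that
\begin{equation}\label{eq_tri}
\det L[S',S]\neq0\ \text{ or }\ \det R[S,S']\neq0\quad\Longrightarrow\quad S\trianglelefteq S'.
\end{equation}
For an $n\times n$ matrix $Z$, let $Z_{\mathcal S}=(\det Z[S,S'])_{S,S'\in\mathcal S}$. The Cauchy-Binet formula reads
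\[
\det N[S',S'']=\sum_{|S|=m}\det L[S',S]\,\det R[S,S''].
\]
If $S'\in\mathcal S$, then \eqref{eq_tri} and \eqref{eq_mon} show that only sets $S\in\mathcal S$ contribute. Thus $N_{\mathcal S}=L_{\mathcal S}R_{\mathcal S}$. List the members of $\mathcal S$ by increasing sum of their elements. By \eqref{eq_tri}, $L_{\mathcal S}$ and $R_{\mathcal S}$ are then triangular. Their diagonal entries are products of diagonal entries of $L$ and $R$, and so are nonzero. Hence $\det N_{\mathcal S}\neq0$.

Some term in the expansion of this determinant is nonzero. That is, there is a permutation $\gamma$ of $\mathcal S$ with $\det N[S,\gamma(S)]\neq0$ for all $S\in\mathcal S$. By \eqref{eq_M}, this means $\pi(\gamma(S))\succeq\rho(S)$. Condition (C1) and Lemma \ref{lem_sets} give $\varphi(\pi(\gamma(S)))\geq\varphi(\rho(S))$, and summing over $\mathcal S$ proves \eqref{eq_count}.
\end{proof}

\begin{thebibliography}{99}

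\bibitem[Arab et al.(2026)]{AHO26}
Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

\bibitem[Boland et al.(1989)]{BPT89}
Boland, P. J., Proschan, F. and Tong, Y. L. (1989). Optimal arrangement of components via pairwise rearrangements. \emph{Naval Research Logistics} 36, 807--815.

\bibitem[Bourguignon(1989)]{B89}
Bourguignon, F. (1989). Family size and social utility: income distribution dominance criteria. \emph{Journal of Econometrics} 42, 67--80.

\bibitem[Edmonds(1967)]{E67}
Edmonds, J. (1967). Systems of distinct representatives and linear algebra. \emph{Journal of Research of the National Bureau of Standards} 71B, 241--245.

\bibitem[Edmonds(1970)]{E70}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

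\bibitem[El-Neweihi et al.(1986)]{EPS86}
El-Neweihi, E., Proschan, F. and Sethuraman, J. (1986). Optimal allocation of components in parallel-series and series-parallel systems. \emph{Journal of Applied Probability} 23, 770--777.

\bibitem[Fang et al.(2016)]{FLL16}
Fang, R., Li, C. and Li, X. (2016). Stochastic comparisons on sample extremes of dependent and heterogenous observations. \emph{Statistics} 50, 930--955.

\bibitem[Faure and Gravel(2021)]{FG21}
Faure, M. and Gravel, N. (2021). Reducing inequalities among unequals. \emph{International Economic Review} 62, 357--404.

\bibitem[Gale(1968)]{G68}
Gale, D. (1968). Optimal assignments in an ordered set: an application of matroid theory. \emph{Journal of Combinatorial Theory} 4, 176--180.

\bibitem[Hwang and Rothblum(1996)]{HR96}
Hwang, F. K. and Rothblum, U. G. (1996). Directional-quasi-convexity, asymmetric Schur-convexity and optimality of consecutive partitions. \emph{Mathematics of Operations Research} 21, 540--554.

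\bibitem[Kalai(2002)]{K02}
Kalai, G. (2002). Algebraic shifting. \emph{Advanced Studies in Pure Mathematics} 33, 121--163.

\bibitem[Li and Fang(2015)]{LF15}
Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{Journal of Multivariate Analysis} 133, 304--320.

\bibitem[Li et al.(2016)]{LYF16}
Li, X., You, Y. and Fang, R. (2016). On weighted $k$-out-of-$n$ systems with statistically dependent component lifetimes. \emph{Probability in the Engineering and Informational Sciences} 30, 533--546.

\bibitem[Marshall et al.(2011)]{MOA11}
Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

\bibitem[Pledger and Proschan(1971)]{PP71}
Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, 89--113. Academic Press.

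\bibitem[Torrado(2021)]{T21}
Torrado, N. (2021). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. \emph{Quality Technology \& Quantitative Management} 18, 740--770. arXiv:2610.06869.

\end{thebibliography}

\end{document}
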